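# A Necessary and Sufficient Condition for Universally Consistent Regression from Complete or Incomplete Data, Attained by Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which features of a conditional law can be estimated consistently in $L_2$, as functions of a covariate, without any regularity in the covariate. The conditional law ranges over an arbitrary analytic model, under an arbitrary moment condition. A consistent estimator exists if and only if the feature is a continuous function of countably many expectations and of their supremum, and this supremum lies between the squared feature and a multiple of the moment. Necessity holds for all estimators when the model is dominated, and otherwise for all estimators that read the responses with finite precision. Whenever the condition holds, hard thresholding in an empirical Haar basis yields an estimator that is strongly consistent for every design. For twice censored data, we show that a support condition on the two censoring variables is superfluous for identification but cannot be dropped for estimation.

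**Keywords:** non-parametric regression, universal consistency, conditional functionals, orthogonal series estimates, hard thresholding, twice censored data.

In its broad sense, regression is the estimation of a function $m(x)=\theta(P_x)$, where $P_x$ is the law of a response given $X=x$ and $\theta$ is a functional. When $\theta$ is the mean, Stone (1977) showed that a single estimator converges in $L_2$ for every distribution with a finite second moment. Incomplete data lead to other functionals. If a lifetime $Y$ is right censored by $R$, and $\min(Y,R)$ is left censored by $L$, as in Model I of Patilea and Rolin (2006), then $\mathbf E(Y|X=x)$ is a nonlinear functional of the conditional law of the observation. Messaci (2010) studied local averaging in this model, and Kebabi, Laroussi and Messaci (2011) studied least squares. Volgushev and Dette (2013) let the censoring depend on the covariate, under continuity in $x$. Our starting point is the paper of Douas, Laroussi and Kharfouchi (2023). It states sufficient conditions for the consistency of a thresholded wavelet estimator, and suggests that the estimator can be made universally consistent. This raises the question of when a universally consistent estimator exists at all.

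Without covariates, such questions were treated by Le Cam and Schwartz (1960) and, for tests, by Dembo and Peres (1994). With covariates, weak continuity of $\theta$ is the classical sufficient condition for plug-in estimators, see Owen (1987). On the negative side, Robins and Ritov (1997) showed that fine variation in the covariate can exclude *uniform* consistency, see also Aronow et al. (2021). Sutherland (2026) studies the pointwise question for tests of conditional independence. To our knowledge, no condition on $\theta$ was known to be both necessary and sufficient.

The purpose of this paper is to give such a condition. It shows that weak and strong consistency are attainable in the same problems, that the dimension of the covariate plays no role, and that Haar wavelets always suffice. The condition is not topological: a functional can be impossible to estimate from one response per design point and possible from two.

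Several tools are borrowed. Hard thresholding comes from Donoho and Johnstone (1994), and the empirical Haar basis from Györfi et al. (2002, Chapter 18) and Kohler (2008). Hiding a mixture in the fine structure of the covariate is the idea of Robins and Ritov. The removal of small pieces from an analytic set follows Solecki (1994), and the summation of lower semicontinuous convex functions is a device of Banach space renorming theory. Johnson et al. (2024) used paired responses for distribution-free inference. Section 1 presents the model and the estimator, Section 2 the results, and Section 3 the proofs.

## 1. Model and recalls

### 1.1. Model

The covariate $X$ has law $\mu$ on an uncountable Polish space $\mathcal X$, for instance $\mathbb R^d$ or a space of curves. The observed response $V$ takes values in a Polish space $\mathcal V$, and $P_x$ is its law given $X=x$. The sample $\mathcal D_n$ consists of $n$ independent copies of $(X,V)$. We write $P\psi=\int\psi\,dP$.

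A *problem* is a triple $(\mathcal M,c,\theta)$ satisfying the following hypotheses.

$A_1$: $\mathcal M$ is a nonempty analytic set of laws on $\mathcal V$, for the weak topology.

$A_2$: $\theta:\mathcal M\to\mathbb R$ and $c:\mathcal M\to[1,\infty)$ are Borel, and $\theta^2\le c$.

Every model with a Borel parametrization satisfies $A_1$. A law of $(X,V)$ is *admissible* if
$$P_x\in\mathcal M\ \text{ for $\mu$-almost all }x\qquad\text{and}\qquad\int c(P_x)\,\mu(dx)<\infty .$$
Its regression function is $m(x)=\theta(P_x)$. In Stone's problem, $\theta$ is the mean and $c(P)=1+\int v^2dP$. A constant $c$ imposes no moment condition. We call $\mathcal M$ *dominated* if its members have densities with respect to one $\sigma$-finite measure $\nu$.

For twice censored data, $V=(Z,A)$, where $Z=\max(\min(Y,R),L)$ and
$$A=\begin{cases}0&\text{if } L<Y<R,\\ 1&\text{if } L<R\le Y,\\ 2&\text{if }\min(Y,R)\le L.\end{cases}$$
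For a real variable $\xi$, let $F_\xi$ and $S_\xi$ be its distribution and survival functions, and let $I_\xi\le T_\xi$ be the end points of its support. We assume that, given $X=x$, the variables $Y,R,L$ are independent and nonnegative, have continuous distribution functions, and satisfy
$$I_L\le I_Y,\qquad T_Y\le T_R. \tag{1}$$
All three laws and their end points may depend on $x$. Hypothesis $H_5$ of [4] is printed with the opposite inequalities, which allow $Y$ to have mass where it is never observed. It also requires $I_L<I_R$. Theorem 2.4 examines the role of this last ordering.

### 1.2. Estimation and properties

An estimator is a sequence of Borel functions $\hat m_n(x)=\hat m_n(x,\mathcal D_n)$. It is weakly (strongly) consistent for a law if
$$\int|\hat m_n(x)-m(x)|^2\mu(dx)\to0$$
in probability (almost surely). It is *universally* consistent if this holds for all admissible laws.

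An estimator has *finite precision* if, for each $n$, it uses each $V_i$ only through its cell in some countable Borel partition $\mathcal C_n$ of $\mathcal V$. Rounding the responses to any number of digits depending on $n$ is an example.

A *gauge* is a function $\phi:\mathcal M\to[0,\infty)$ of the form $\phi(P)=\sup_{k\ge1}P\psi_k$, where each $\psi_k$ is bounded and Borel, such that $\phi\le Cc$ for some constant $C$.

**Condition (C).** There is a gauge $\phi(P)=\sup_kP\psi_k$ such that

- (C1) $\theta^2\le\phi$ on $\mathcal M$;
- (C2) if $P,P_1,P_2,\ldots\in\mathcal M$, if $P_i\psi_k\to P\psi_k$ for every $k$, and if $\phi(P_i)\to\phi(P)$, then $\theta(P_i)\to\theta(P)$.

To construct gauges, we embed the convex hull of $\mathcal M$ in a separable Banach space $(\mathbb B,\|\cdot\|)$. If $\mathcal M$ is dominated, we take $\mathbb B=L_1(\nu)$. If instead an estimator of finite precision is given, we refine its partitions so that they are nested and generate the Borel sets, and we use
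$$P\mapsto\big(2^{-n}P(D)\big)_{n\ge1,\;D\in\mathcal C_n}\in\ell_1=\mathbb B .$$
In both cases the embedding is affine, injective and Borel, and two laws are at distance at most $2$. Moreover, every continuous affine function on $\mathbb B$ has the form $P\mapsto P\psi$ on laws, with $\psi$ bounded and Borel.

For any $h:\mathcal M\to[0,\infty)$ and $Q\in\mathbb B$, set
$$\check h(Q)=\lim_{\delta\downarrow0}\ \inf\Big\{\sum_iw_ih(P_i):\ \Big\|\sum_iw_iP_i-Q\Big\|<\delta\Big\}, \tag{2}$$
where the infimum is over finite mixtures of members of $\mathcal M$. The function $\check h$ is nonnegative, convex and lower semicontinuous, and $\check h\le h$ on $\mathcal M$. By the Hahn–Banach theorem it is the supremum of its continuous affine minorants. By the Lindelöf property, countably many of them suffice. Hence
$$h\le Cc\quad\Longrightarrow\quad\check h\text{ is a gauge.} \tag{3}$$

We use three facts from [9, Section 14.A and Theorem 17.41]. Borel images of analytic sets are analytic. Every nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$. Every atomless law on a Polish space is carried to the uniform law on $[0,1]$ by a Borel isomorphism.

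### 1.3. Wavelet bases

Let $\Pi_0=\{\mathcal X\},\Pi_1,\ldots$ be partitions which together generate the Borel sets, each cell being split into at most two cells at the next level. Put $j_n=\lfloor\frac12\log_2n\rfloor$, and let $\mu_n$ be the empirical law of the $X_i$.

Consider a cell of level less than $j_n$ whose two children both contain design points. Associate with it a function that vanishes outside the cell, is constant on each child, and has mean $0$ and norm $1$ in $L_2(\mu_n)$. Together with the constant $1$, these functions form an orthonormal basis $\mathcal W_n$ of the $\Pi_{j_n}$-measurable functions in $L_2(\mu_n)$. It has at most $\sqrt n$ elements.

Suppose that (C) holds. Let $k_n$ be the largest $k\le\log n$ such that $\psi_1,\ldots,\psi_k$ are bounded in absolute value by $\log n$. Let $\psi_{nk}$ be $\psi_k$ rounded towards zero to a multiple of $1/n$. For a threshold $0\le\delta_n\le n^{-1/3}$ and $k\le k_n$, define
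$$\hat a_k(f)=\frac1n\sum_{i=1}^n\psi_{nk}(V_i)f(X_i),\qquad \hat g_{nk}=\sum_{f\in\mathcal W_n}\hat a_k(f)\,1_{\{|\hat a_k(f)|>\delta_n\}}\,f .$$
We reset $\hat g_{nk}$ to zero on the cells of $\Pi_{j_n}$ with fewer than $n^{1/4}$ design points. For $k>k_n$ we put $\hat g_{nk}=0$. Set
$$\hat\phi_n=\max_{k\ge1}\hat g_{nk}\ge0,\qquad \hat u_n=(\hat\phi_n,\hat g_{n1},\hat g_{n2},\ldots).$$

The vector $\hat u_n(x)$ estimates $u(P_x)$, where $u(P)=(\phi(P),P\psi_1,P\psi_2,\ldots)$. Give the space of sequences the metric $\rho$ defined by
$$\rho(u,u')^2=\sum_{k\ge0}2^{-k}\min(1,|u_k-u'_k|^2).$$
Fix $Q_1,Q_2,\ldots\in\mathcal M$ such that the $u(Q_l)$ are dense in $u(\mathcal M)$. Let $\hat Q_n(x)$ be the first minimizer of $\rho(u(Q),\hat u_n(x))$ among $Q_1,\ldots,Q_n$. Our estimator is
$$m_n(x)=\mathbf T_{\sqrt{\hat\phi_n(x)}}\ \theta\big(\hat Q_n(x)\big), \tag{4}$$
where $\mathbf T_b$ is truncation to $[-b,b]$. It has finite precision, and it depends on the problem but not on the law of $(X,V)$.

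## 2. Results

**Theorem 2.1.** *Assume $A_1$ and $A_2$, and let $\mathcal M$ be dominated. The following statements are equivalent.*

*(i) For some atomless law $\mu$, there is an estimator that is weakly consistent for all admissible laws with design $\mu$.*

*(ii) There is a strongly universally consistent estimator.*

*(iii) Condition (C) holds.*

*Without domination, the same equivalence holds for estimators of finite precision. In all cases, (C) implies that the estimator (4) is strongly universally consistent.*

We do not know whether, in an undominated model, exact readings of the responses can achieve more. The following obstruction, however, applies to all estimators in all models. It says that estimability forces stability under contamination in the sense of Huber [6].

**Corollary 2.2.** *Suppose that (i) holds. Let $P$, $P'_i$ and $P_i=(1-t_i)P+t_iP'_i$ belong to $\mathcal M$, with $t_i\in[0,1]$ and $t_ic(P_i')\to0$. Then $\theta(P_i)\to\theta(P)$.*

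*In particular, if $\mathcal M$ is the set of all laws on a finite set and $c$ is constant, a universally consistent estimator exists if and only if $\theta$ is continuous.*

In other problems the covariate creates no obstruction. In the *paired problem*, two conditionally independent responses are observed at each design point, so that each $P\in\mathcal M$ is replaced by $P\otimes P$.

**Corollary 2.3.** *Let $c$ be constant. Suppose that some estimator $\hat\theta_N$, based on an i.i.d. sample from $P$ without covariates, converges in probability to $\theta(P)$ for every $P\in\mathcal M$. Then a strongly universally consistent estimator of $m$ exists*

*(a) in the paired problem, if $\hat\theta_N$ has finite precision;*

*(b) in the original problem, if $\mathcal M$ is compact in total variation and, for each $P\in\mathcal M$, the point mass at $P$ is the only probability measure on $\mathcal M$ with barycentre $P$.*

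For example, let the response be Bernoulli with parameter $p(x)$. The indicator of $\{x:p(x)=1/2\}$ cannot be estimated universally from single responses, but it can from pairs. The two models are homeomorphic. Thus no criterion using only the topology of $\mathcal M$ exists, and the supremum cannot be omitted from (C2).

**Theorem 2.4.** *Consider the twice censored model of Section 1.1 with $Y\le1$. The function $m(x)=\mathbf E(Y|X=x)$ is identified, and the following hold.*

*(a) Under the additional condition $I_L\le I_R$, an estimator of the form (4) is strongly universally consistent.*

*(b) Without this condition, no estimator is weakly universally consistent, even if $X$ is uniform on $[0,1]$ and $Y,R,L$ have conditional densities bounded by $5$.*

*(c) Without this condition, the paired problem has a strongly universally consistent estimator. In particular, $\mathbf EY$ can be estimated consistently when there is no covariate.*

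*(d) In the paired problem with $I_L\le I_R$, such an estimator still exists when $Y\le1$ is replaced by $\mathbf EY^2<\infty$.*

Part (a) requires neither independence between the censoring and the covariate nor bounded censoring weights, which are hypotheses $H_2$ and $H_3$ of [4].

The proofs rest on five lemmas.

**Lemma 2.5.** *Let $\phi_1,\phi_2,\ldots$ be gauges with $\theta^2\le\phi_1$. Suppose that, in $\mathcal M$, the convergence $\phi_l(P_i)\to\phi_l(P)$ for all $l$ implies $\theta(P_i)\to\theta(P)$. Then (C) holds.*

**Lemma 2.6.** *Assume (C), and put $g_k(x)=P_x\psi_k$ and $g(x)=\phi(P_x)$. For every admissible law, almost surely, $\hat g_{nk}\to g_k$ for each $k$ and $\hat\phi_n\to g$, in $L_1(\mu)$.*

In the next two lemmas $X$ is uniform on $[0,1)$ and an estimator $\hat m_n$ is fixed. Either $\mathcal M$ is dominated or $\hat m_n$ has finite precision, and (2) refers to the corresponding space $\mathbb B$. We write $\mathbf P_\kappa$ for the law of the sample when $P_x=\kappa(x)$. A *step kernel* is a map $\kappa$ that is constant on each of finitely many intervals partitioning $[0,1)$.

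**Lemma 2.7.** *Let $\kappa$ be a step kernel with values in $\mathcal M$, and let $\mathcal E$ be an event determined by $\hat m_n$ with $\mathbf P_\kappa(\mathcal E)>3/4$. Suppose that $\kappa=Q_a$ on $J_a$, for finitely many disjoint intervals $J_a$. Let $h_a:\mathcal M\to[0,\infty)$ satisfy $\check h_a(Q_a)<\gamma_a$. Then there is a step kernel $\kappa'$ with values in $\mathcal M$, equal to $\kappa$ outside these intervals, such that*
$$\mathbf P_{\kappa'}(\mathcal E)>3/4,\qquad\int_{J_a}h_a(\kappa'(x))\,dx\le\gamma_a|J_a|\quad\text{for all }a .$$

For $G\subset\mathcal M$, put $c_G=c\,1_{\mathcal M\setminus G}$, and let $\check c_G$ be its envelope (2). When $c=1$, the number $\check c_G(Q)$ is the least weight outside $G$ needed to approximate $Q$ by mixtures.

**Lemma 2.8.** *Suppose that $\hat m_n$ is weakly consistent for all admissible laws with uniform design. Then:*

*(a) $\theta^2\le C\check c$ on $\mathcal M$, for some constant $C$.*

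*(b) For every $\varepsilon>0$, the model $\mathcal M$ is a countable union of sets $G$, each of which admits an $\eta>0$ such that*
$$P\in G,\quad Q\in\mathcal M,\quad\check c_G(Q)<\eta\quad\Longrightarrow\quad|\theta(Q)-\theta(P)|\le\varepsilon. \tag{5}$$

We shall see that (a) and (b) imply (C). For a dominated model they therefore form a second necessary and sufficient condition, stated in terms of mixtures alone.

**Lemma 2.9.** *Let $(Y,R,L)$ and $(Y^i,R^i,L^i)$ be triples of independent nonnegative variables with continuous distribution functions. Suppose that $(Z^i,A^i)$ converges in law to $(Z,A)$, and that $(Y,R,L)$ satisfies (1). Then $\limsup_iS_{Y^i}(t)\le S_Y(t)$ for all $t$. If also $I_L\le I_R$, then $S_{Y^i}(t)\to S_Y(t)$ for all $t$.*

## 3. Proofs

We prove the lemmas first, and then the theorems and corollaries.

**Proof of Lemma 2.5.** Write $\phi_l(P)=\sup_kP\psi_{lk}$. Since $\phi_l\ge0$, we may assume that each family contains the zero function. Choose $a_1=1$ and $a_l>0$ such that $\phi=\sum_la_l\phi_l\le Cc$. Then $\phi(P)$ is the supremum of $P\psi$ over the countably many finite sums $\psi=\sum_{l\le r}a_l\psi_{lk_l}$. So $\phi$ is a gauge satisfying (C1).

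Under the hypotheses of (C2), we have $P_i\psi_{lk}\to P\psi_{lk}$ for all $l,k$. Hence $\liminf_i\phi_l(P_i)\ge\phi_l(P)$ for all $l$. Fatou's lemma, applied to the remaining terms of the series, gives
$$\limsup_ia_l\phi_l(P_i)\le\phi(P)-\sum_{l'\ne l}a_{l'}\phi_{l'}(P)=a_l\phi_l(P).$$
Thus $\phi_l(P_i)\to\phi_l(P)$ for all $l$, and $\theta(P_i)\to\theta(P)$. □

**Proof of Lemma 2.6.** Let $\pi_n$ be conditional expectation given $\Pi_{j_n}$ under $\mu$, and let $n_B$ be the number of design points in $B\in\Pi_{j_n}$. Call $B$ *retained* if $n_B\ge n^{1/4}$.

Chernoff's bound gives $\mathbf P(n_B<n\mu(B)/2)\le e^{-n\mu(B)/8}$. By the Borel–Cantelli lemma, almost surely for large $n$, every cell with $n\mu(B)\ge2n^{1/4}$ has $n_B\ge n\mu(B)/2$. Consequently the retained cells satisfy $\mu(B)\le2\mu_n(B)$, and the other cells have total mass at most $2n^{-1/4}$.

Let $\bar g_{nk}$ be the function equal on each nonempty cell to the average of the $\psi_{nk}(V_i)$ in that cell. It is the series defining $\hat g_{nk}$, before thresholding. Condition on the cells containing $X_1,\ldots,X_n$. By Hoeffding's inequality, on a retained cell,
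$$|\bar g_{nk}-\pi_ng_k|\le n^{-1/10}\log n+n^{-1}$$
except with probability $2\exp(-n^{1/20}/2)$. Almost surely for large $n$, this holds for all retained cells and all $k\le k_n$.

By Parseval's identity, thresholding changes $\bar g_{nk}$ by at most $n^{1/4}\delta_n\le n^{-1/12}$ in $L_2(\mu_n)$. Combining these bounds, we get, almost surely for large $n$,
$$\sum_{k\le k_n}\|\hat g_{nk}-\pi_ng_k\|_{L_1(\mu)}\le\log n\left(\sqrt2\,n^{-1/12}+\frac{\log n}{n^{1/10}}+\frac1n+\frac{2\log n}{n^{1/4}}\right)\to0. \tag{6}$$
Since $k_n\to\infty$, the first assertion follows from martingale convergence.

Now put $\bar\phi_n=\max(0,\pi_ng_1,\ldots,\pi_ng_{k_n})$. The function $g$ is nonnegative and integrable, and
$$\pi_ng_k\le\bar\phi_n\le\pi_ng\qquad(k\le k_n).$$
Martingale convergence gives $\bar\phi_n\to\sup_kg_k=g$ almost everywhere. The sequence $\pi_ng$ is uniformly integrable, so the convergence also holds in $L_1(\mu)$. By (6), $\hat\phi_n-\bar\phi_n\to0$ in $L_1(\mu)$. □

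**Proof of Lemma 2.7.** For measurable kernels $\kappa_1,\kappa_2$ with values in the convex hull of $\mathcal M$, we have
$$|\mathbf P_{\kappa_1}(\mathcal E)-\mathbf P_{\kappa_2}(\mathcal E)|\le\Lambda_n\int_0^1\|\kappa_1(x)-\kappa_2(x)\|\,dx,\qquad\Lambda_n=n2^n. \tag{7}$$
This follows from the subadditivity of total variation over products. It is applied to $(X,V)$ in the dominated case, and to $X$ and the $\mathcal C_n$-cell of $V$ in the other case.

By (2), there are finite mixtures $\bar Q_a=\sum_iw_{ai}P_{ai}$, arbitrarily close to $Q_a$, with $\sum_iw_{ai}h_a(P_{ai})<\gamma_a$. Let $\bar\kappa$ be obtained from $\kappa$ by putting $\bar Q_a$ on $J_a$. By (7), we can ensure that $\mathbf P_{\bar\kappa}(\mathcal E)>3/4$. Add the remaining intervals of $\kappa$ to the list $(J_a)$, each with its one-term mixture.

Cut each $J_a$ into $r$ equal intervals, and cut each of these in the proportions $w_{ai}$. Let $J^r_{ai}$ be the union of the pieces with index $i$, and put $\kappa^r=P_{ai}$ on $J^r_{ai}$. The required integral bounds hold for every $r$. Moreover,
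$$\mathbf P_{\kappa^r}(\mathcal E)=\sum_{(a_l,i_l)_{l\le n}}\int_{[0,1)^n}\prod_{l=1}^n1_{J^r_{a_li_l}}(x_l)\ \Big(\bigotimes_{l=1}^nP_{a_li_l}\Big)(\mathcal E_{\mathbf x})\,d\mathbf x,$$
where $\mathcal E_{\mathbf x}$ is the section of $\mathcal E$ at the design $\mathbf x$.

As $r\to\infty$, the product of indicators converges weak-$*$ in $L_\infty$ to $\prod_lw_{a_li_l}1_{J_{a_l}}(x_l)$. Indeed, it is bounded and its integrals over boxes converge. The last factor in the integrand is bounded and does not depend on $r$. Hence $\mathbf P_{\kappa^r}(\mathcal E)\to\mathbf P_{\bar\kappa}(\mathcal E)$, and we take $\kappa'=\kappa^r$ with $r$ large. □

**Proof of Lemma 2.8.** In each part we suppose the conclusion false and construct an admissible law for which $\hat m_n$ is inconsistent. The construction uses sample sizes $n_1<n_2<\cdots$ and tolerances
$$\eta_1=\frac14,\qquad\eta_{k+1}=\min\Big(\frac{\eta_k}2,\ \frac1{20\Lambda_{n_k}}\Big). \tag{8}$$
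Every step kernel with values in $\mathcal M$ is admissible.

*Part (a).* Suppose that $\theta^2/\check c$ is unbounded on $\mathcal M$, and note that $\check c\ge1$. Start from a constant kernel $\kappa'_0=P_0\in\mathcal M$.

At step $k$ we have a step kernel $\kappa'_{k-1}$ equal to $P_0$ on $[0,\eta_k)$. Choose $Q\in\mathcal M$ such that
$$b:=\frac{(k+1)^2}{\theta(Q)^2}\le\frac{\eta_k}{2\check c(Q)}\le\frac{\eta_k}2 .$$
Let $\kappa_k$ equal $Q$ on $J=[\eta_k-b,\eta_k)$ and $\kappa'_{k-1}$ elsewhere. Then $\|\theta\circ\kappa_k\|_2\ge k+1$. By consistency, there is $n_k>n_{k-1}$ such that $\mathcal E_k=\{\|\hat m_{n_k}\|_2>k\}$ has $\mathbf P_{\kappa_k}$-probability greater than $3/4$.

Apply Lemma 2.7 on $J$, with $h=c$ and $\gamma=2\check c(Q)$. We obtain $\kappa'_k$ with
$$\mathbf P_{\kappa'_k}(\mathcal E_k)>3/4,\qquad\int_Jc(\kappa'_k(x))\,dx\le\eta_k .$$

The intervals used at different steps are disjoint, so $\kappa'_k$ has a pointwise limit $\kappa$. It is admissible, because $\int c\circ\kappa\le c(P_0)+\sum_k\eta_k$. It agrees with $\kappa'_k$ outside $[0,\eta_{k+1})$. By (7) and (8), $\mathbf P_\kappa(\mathcal E_k)>1/2$ for all $k$. This contradicts consistency, since $\|\theta\circ\kappa\|_2<\infty$.

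*Part (b).* We proceed in three steps.

*First step: reduction to a closed set.* Call $G$ *good* if (5) holds for some $\eta>0$. Since $c_G$ increases when $G$ decreases, subsets of good sets are good. Suppose that $\mathcal M$ is not a countable union of good sets. Then, for some rational $q$ and integer $N$, neither is the analytic set
$$\mathcal A=\{P\in\mathcal M:\ |\theta(P)-q|\le\varepsilon/4,\ c(P)\le N\}.$$
Write $\mathcal A=f(\mathbb N^{\mathbb N})$, with $f$ continuous for the norm of $\mathbb B$.

A cylinder of $\mathbb N^{\mathbb N}$ is the set of sequences with a prescribed finite beginning. Let $\Omega$ be the union of the cylinders $U$ for which $f(U)$ is a countable union of good sets, and let $\Sigma$ be its complement. There are countably many cylinders, so $f(\Omega)$ is such a union. Hence $\Sigma$ is closed and nonempty.

If a cylinder $U$ meets $\Sigma$, then $G(U):=f(U\cap\Sigma)$ is not good. Otherwise the inclusion $f(U)\subset G(U)\cup f(\Omega)$ would give $U\subset\Omega$. Since $\theta$ varies by at most $\varepsilon/2$ on $\mathcal A$, it follows that for every $\eta>0$ there is $Q\in\mathcal M$ with
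$$\check c_{G(U)}(Q)<\eta\qquad\text{and}\qquad|\theta(Q)-\theta(P)|>\varepsilon/2\quad\text{for all }P\in\mathcal A. \tag{9}$$

*Second step: construction of the kernels.* At each stage, $[0,1)$ is partitioned into finitely many intervals of two kinds. A *frozen* interval carries a law in $\mathcal M$ and is never changed again. An *active* interval carries a cylinder that meets $\Sigma$. Initially, $[0,1)$ is active and carries $\mathbb N^{\mathbb N}$.

At stage $k$, for each active interval $J$ with cylinder $U$, choose $Q$ satisfying (9) with $\eta=\eta_k$. Let $\kappa_k$ equal these laws on the active intervals and the frozen laws elsewhere. By consistency, there is $n_k>n_{k-1}$ such that
$$\mathcal E_k=\{\|\hat m_{n_k}-\theta\circ\kappa_k\|_2<\varepsilon/6\}$$
has $\mathbf P_{\kappa_k}$-probability greater than $3/4$. This determines $\eta_{k+1}$.

Apply Lemma 2.7 to the active intervals, with the functions $c_{G(U)}$ and the bound $\eta_k$. We obtain a step kernel $\kappa'_k$ with $\mathbf P_{\kappa'_k}(\mathcal E_k)>3/4$. It divides each active interval $J$ into subintervals, which we treat as follows.

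- A subinterval whose law lies outside $G(U)$ becomes frozen, with that law.
- A subinterval whose law is $f(s)$, with $s\in U\cap\Sigma$, stays active. It receives a cylinder $U'\subset U$ that contains $s$, prescribes at least $k$ coordinates, and has $\operatorname{diam}f(U')\le\eta_{k+1}$.

The integral of $c\circ\kappa'_k$ over the intervals frozen at stage $k$ is at most $\eta_k$. Since $c\ge1$, their total length is also at most $\eta_k$.

*Third step: passage to the limit.* Let $K$ be the set of points that are never frozen. Then $|K|\ge1-\sum_k\eta_k\ge1/2$. For $x\in K$, the successive cylinders shrink to a point $s(x)$, and $\kappa'_k(x)\to f(s(x))\in\mathcal A$. Outside $K$, the sequence $\kappa'_k(x)$ is eventually constant. The pointwise limit $\kappa$ is therefore a measurable kernel with values in $\mathcal M$. It is admissible, because
$$\int_0^1c(\kappa(x))\,dx\le N+\sum_k\eta_k .$$

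The kernels $\kappa$ and $\kappa'_k$ agree on the points frozen by the end of stage $k$. Their distance is at most $\eta_{k+1}$ on $K$. The remaining points have measure at most $\sum_{l>k}\eta_l\le2\eta_{k+1}$. Thus $\int\|\kappa-\kappa'_k\|\le5\eta_{k+1}$, and (7) and (8) give
$$\mathbf P_\kappa(\mathcal E_k)>1/2\qquad\text{for all }k .$$

On the other hand, (9) gives $|\theta\circ\kappa_k-\theta\circ\kappa|>\varepsilon/2$ on $K$. Hence $\|\theta\circ\kappa_k-\theta\circ\kappa\|_2>\varepsilon/3$. On $\mathcal E_k$ we then have $\|\hat m_{n_k}-\theta\circ\kappa\|_2>\varepsilon/6$, which contradicts consistency for $\kappa$. □

**Proof of Lemma 2.9.** Put $W=\min(Y,R)$, $H=F_Z$ and $H_a(t)=\mathbf P(Z\le t,A=a)$. Independence gives
$$H=F_LF_W,\qquad dH_2=F_W\,dF_L,\qquad dH_0=F_LS_R\,dF_Y .$$
By (1), $I_Z=\max(I_L,I_W)\le I_Y<T_Y$. For $I_Z<s<t<T_Y$ we obtain the inversion formulas of Patilea and Rolin [14]:
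$$F_L(v)=\exp\Big(-\int_v^\infty\frac{dH_2}H\Big)\quad(v\ge s),\qquad\frac{S_Y(t)}{S_Y(s)}=\exp\Big(-\int_s^t\frac{dH_0}{F_L-H}\Big).$$
The denominators $H$ and $F_L-H=F_LS_RS_Y$ are bounded away from zero on the ranges of integration.

By Pólya's theorem, $H^i$ and $H^i_a$ converge uniformly to $H$ and $H_a$. The first formula therefore applies to the $i$th triple for large $i$, and gives $F_{L^i}\to F_L$ uniformly on $[s,\infty)$. The second formula then applies as well, and
$$\frac{S_{Y^i}(t)}{S_{Y^i}(s)}\to\frac{S_Y(t)}{S_Y(s)},\qquad S_{W^i}(s)=1-\frac{H^i(s)}{F_{L^i}(s)}\to S_W(s).$$
Since $S_{W^i}(s)\le S_{Y^i}(s)\le1$, it follows that
$$S_W(s)\frac{S_Y(t)}{S_Y(s)}\le\liminf_iS_{Y^i}(t)\le\limsup_iS_{Y^i}(t)\le\frac{S_Y(t)}{S_Y(s)} .$$

Let $s\downarrow I_Z$. Then $S_Y(s)\to1$. If $I_L\le I_R$, then $I_Z=I_W$, so that $S_W(s)\to1$ too. This proves both claims on $(I_Z,T_Y)$. They extend to all $t$ by monotonicity, since $S_Y$ tends to $1$ and to $0$ at the two ends of this interval. □

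**Proof of Theorem 2.1.** Assume (C), fix an admissible law, and work on the event of probability one given by Lemma 2.6. Then $\rho(\hat u_n(x),u(P_x))\to0$ in $\mu$-measure. By the definition of $\hat Q_n$,
$$\rho\big(u(\hat Q_n(x)),u(P_x)\big)\le2\rho\big(\hat u_n(x),u(P_x)\big)+\min_{l\le n}\rho\big(u(Q_l),u(P_x)\big)\to0$$
in $\mu$-measure. Applying (C2) along almost everywhere convergent subsequences gives $\theta(\hat Q_n)\to m$ in $\mu$-measure.

Since $\hat\phi_n\to g$ and $m^2\le g$, the truncated function $m_n$ also tends to $m$ in $\mu$-measure. Finally, $m_n^2\le\hat\phi_n$, and $\hat\phi_n$ converges in $L_1(\mu)$. Vitali's theorem gives $m_n\to m$ in $L_2(\mu)$. So (iii) implies (ii), without domination and with an estimator of finite precision.

Clearly (ii) implies (i).

Assume (i). After a Borel isomorphism, the design is uniform and Lemma 2.8 applies. By (3), the function $C\check c$ is a gauge. So are the functions $\check c_G$, for the countably many sets $G$ obtained with $\varepsilon=1/r$, $r\ge1$. Suppose that the values of all these gauges at $P_i$ converge to their values at $P$. For each $r$, choose one of the corresponding sets $G$ that contains $P$. Then $\check c_G(P_i)\to\check c_G(P)=0$, and (5) gives $|\theta(P_i)-\theta(P)|\le1/r$ for large $i$. Lemma 2.5 now yields (C). □

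**Proof of Corollary 2.2.** The countable submodel formed by $P$, the $P_i$ and the $P_i'$ is dominated. By Theorem 2.1 it satisfies (C). Since $t_i\to0$, we have $P_i\psi_k\to P\psi_k$ for each $k$, and hence $\liminf_i\phi(P_i)\ge\phi(P)$. By convexity,
$$\phi(P_i)\le(1-t_i)\phi(P)+Ct_ic(P_i')\to\phi(P).$$
Thus (C2) applies.

On a finite set, every sequence $P_i\to P$ has the stated form, with $t_i=1-\min_{v:P(v)>0}P_i(v)/P(v)$. So continuity is necessary. It is sufficient by Lemma 2.5, applied to the constant $c$ and the gauges $P\mapsto P(v)$. □

**Proof of Corollary 2.3.** In each case we first find a pseudometric $d$ on $\mathcal M$ such that
$$\text{every $d$-lower semicontinuous $h$ with $0\le h\le Cc$ is a gauge.} \tag{10}$$

In the paired problem, take any Borel functions $e_k:\mathcal V\to[0,1]$ and put $d(P,Q)^2=\sum_k2^{-k}(Pe_k-Qe_k)^2$. Then $d(P,Q)^2=(P\otimes P)\chi_Q$, where
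$$\chi_Q(v,v')=\sum_k2^{-k}(e_k(v)-Qe_k)(e_k(v')-Qe_k)$$
is bounded. If $a<h(Q)$, then $a-b\,d(\cdot,Q)^2\le h$ for large $b$. So $h$ is a supremum of expectations under $P\otimes P$. Since $(\mathcal M,d)$ is separable, countably many suffice. This proves (10), and the argument is valid for any $c$. For (a), we let the $e_k$ be the indicators of the cells used by the estimators $\hat\theta_N$.

In case (b), let $d$ be the total variation distance. The model is separable, hence dominated. Suppose that a sequence of finite mixtures converges to $P\in\mathcal M$. Every weak limit point of the mixing measures has barycentre $P$. By compactness and the hypothesis, they converge to the point mass at $P$. The portmanteau theorem gives $\check h(P)\ge h(P)$. Thus $h=\check h$ on $\mathcal M$, and (3) proves (10).

Now truncate $\hat\theta_N$ at $\sqrt c$, and put $p_N(P)=\mathbf E_P\hat\theta_N$. Then $p_N\to\theta$ pointwise. Each $p_N$ is $d$-continuous, by Scheffé's lemma in case (a). For each $r$, the closed sets
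$$G_{Nr}=\{P:\ |p_l(P)-p_N(P)|\le1/r\text{ for all }l\ge N\},\qquad N\ge1,$$
cover $\mathcal M$. By (10), the functions $c$, $p_N+\sqrt c$ and $1-1_{G_{Nr}}$ are gauges.

Suppose that their values at $P_i$ converge to their values at $P$, and let $P\in G_{Nr}$. Then $P_i\in G_{Nr}$ for large $i$, so
$$|\theta(P_i)-\theta(P)|\le2/r+|p_N(P_i)-p_N(P)|\to2/r .$$
Since $r$ is arbitrary, Lemma 2.5 and Theorem 2.1 apply. □

**Proof of Theorem 2.4.** Lemma 2.9, applied to constant sequences, shows that two triples satisfying (1) with the same law of $(Z,A)$ have the same $S_Y$. Hence $\theta(P)=\int_0^1S_Y(t)\,dt$ is well defined on the set $\mathcal M$ of these laws. This set is analytic, being a Borel image of a Borel set of triples. By Lemma 2.9 and Fatou's lemma, $\theta$ is weakly upper semicontinuous, hence Borel. Take $c=1$, and choose continuous functions $e_k:\mathcal V\to[0,1]$ that determine weak convergence.

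(a) On the submodel where $I_L\le I_R$, Lemma 2.9 shows that $\theta$ is weakly continuous. Apply Lemma 2.5 to the gauges $1$ and $P\mapsto Pe_k$, and then Theorem 2.1.

(b) Let $\lambda_j$ be the uniform law on $[(j-1)/5,j/5]$. For $0<t<1$, consider the laws of $(Z,A)$ generated by the following triples, all of which satisfy (1).

| Law | $Y$ | $R$ | $L$ |
|---|---|---|---|
| $P$ | $\lambda_4$ | $\frac12\lambda_1+\frac12\lambda_5$ | $\lambda_3$ |
| $P'$ | $\lambda_2$ | $\lambda_5$ | $\lambda_1$ |
| $P_t$ | $\frac{1+t}2\lambda_2+\frac{1-t}2\lambda_4$ | $\lambda_5$ | $\frac{2t}{1+t}\lambda_1+\frac{1-t}{1+t}\lambda_3$ |

Write $(\lambda,a)$ for the law under which $Z\sim\lambda$ and $A=a$. Then
$$P=\tfrac12(\lambda_3,2)+\tfrac12(\lambda_4,0),\qquad P'=(\lambda_2,0),$$
$$P_t=t(\lambda_2,0)+\tfrac{1-t}2(\lambda_3,2)+\tfrac{1-t}2(\lambda_4,0)=(1-t)P+tP'.$$
We have $\theta(P)=7/10$, whereas $\theta(P_t)=1/2-t/5\to1/2$ as $t\to0$. By Corollary 2.2, no estimator is weakly consistent for all admissible laws with uniform design in this submodel.

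(c) The function $1-\theta$ is weakly lower semicontinuous, with values in $[0,1]$. By (10), it is a gauge for the paired problem. Apply Lemma 2.5 to the gauges $1$ and $1-\theta$, and then Theorem 2.1. When there is no covariate, take $X$ constant and group the observations in pairs.

(d) Take $\theta(P)=\int_0^\infty S_Y(t)\,dt$ and $c(P)=1+\int_0^\infty2tS_Y(t)\,dt$. By Lemma 2.9 and Fatou's lemma, both are weakly lower semicontinuous. By (10), both are gauges for the paired problem. Lemma 2.5, with $\phi_1=c$ and $\phi_2=\theta$, and Theorem 2.1 complete the proof. □

## References

[1] P.M.Aronow, J.M.Robins, T.Saarinen, F.Sävje, J.Sekhon, Nonparametric identification is not enough, but randomized controlled trials are, arXiv:2108.11342, 2021.

[2] A.Dembo, Y.Peres, A topological criterion for hypothesis testing, *Ann. Statist.*, **22**(1994), 106–117.

[3] D.L.Donoho, I.M.Johnstone, Ideal spatial adaptation by wavelet shrinkage, *Biometrika*, **81**(1994), 425–455.

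[4] R.Douas, I.Laroussi, S.Kharfouchi, Incomplete least squared regression function estimator based on wavelets, *J. Sib. Fed. Univ. Math. Phys.*, **16**(2023), no. 2, 204–215.

[5] L.Györfi, M.Kohler, A.Krzyżak, H.Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, New York, 2002.

[6] P.J.Huber, Robust estimation of a location parameter, *Ann. Math. Statist.*, **35**(1964), 73–101.

[7] D.D.Johnson, D.Tarlow, D.Duvenaud, C.J.Maddison, Experts don't cheat: learning what you don't know by predicting pairs, *Proc. 41st International Conference on Machine Learning*, 2024.

[8] K.Kebabi, I.Laroussi, F.Messaci, Least squares estimators of the regression function with twice censored data, *Statist. Probab. Lett.*, **81**(2011), 1588–1593.

[9] A.S.Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[10] M.Kohler, Multivariate orthogonal series estimates for random design regression, *J. Statist. Plann. Inference*, **138**(2008), 3217–3237.

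[11] L.Le Cam, L.Schwartz, A necessary and sufficient condition for the existence of consistent estimates, *Ann. Math. Statist.*, **31**(1960), 140–150.

[12] F.Messaci, Local averaging estimates of the regression function with twice censored data, *Statist. Probab. Lett.*, **80**(2010), 1508–1511.

[13] A.B.Owen, Nonparametric Conditional Estimation, Ph.D. thesis, Stanford University, 1987.

[14] V.Patilea, J.M.Rolin, Product-limit estimators of the survival function with twice censored data, *Ann. Statist.*, **34**(2006), 925–938.

[15] J.M.Robins, Y.Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, *Statistics in Medicine*, **16**(1997), 285–319.

[16] S.Solecki, Covering analytic sets by families of closed sets, *J. Symbolic Logic*, **59**(1994), 1022–1031.

[17] C.J.Stone, Consistent nonparametric regression, *Ann. Statist.*, **5**(1977), 595–645.

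[18] D.J.Sutherland, Conditional independence is not (quite) pointwise testable, arXiv:2609.24221, 2026.

[19] S.Volgushev, H.Dette, Nonparametric quantile regression for twice censored data, *Bernoulli*, **19**(2013), 748–779.
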